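# A half-load extended formulation for unsplittable arc sets, with optimal exponent for cardinalities up to n/polylog n

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the arc-set closure of unsplittable multicommodity fixed-charge network design, obtained by replacing the constraints of each arc with their convex hull. Anjum, Desai and Murthy showed that this hull decomposes by the number of commodities on the arc. Their description is implicit and is reached by pseudo-polynomial separation. For an arc that admits $n$ commodities, at most $L$ at a time, we give an explicit description with $O((2en/L)^{\lceil L/2\rceil}\log n)$ variables and constraints, whatever the demands. Our main result is that this exponent is optimal. For every $\varepsilon>0$, all large $n$ and every $L\le n/(\log n)^{C(\varepsilon)}$, some arc requires $(n/L)^{(1-\varepsilon)\lceil L/2\rceil}$ inequalities in every exact linear extended formulation. The worst-case size is therefore $n^{\lceil L/2\rceil+o(1)}$ for fixed $L$. It is $\binom nL^{1/2+o(1)}$ when $L$ grows and $n/L$ exceeds every power of $\log n$. The proof combines a nonnegative-rank bound for squared linear forms with integer multiplication in class field towers.

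**Keywords:** Network design; Unsplittable flows; Extended formulation; Knapsack polytope; Extension complexity

## 1 Introduction

Consider a directed network $(\mathcal N,\mathcal A)$ in which each arc $a$ may be opened once, at cost $f_a\ge0$, and then offers an integer capacity $u_a$. Each commodity $k\in\mathcal K$ has a positive integer demand $d_k$, travels on a single path, and pays $c_a^k\ge0$ per unit on arc $a$. Let $\mathcal K_a$ be the commodities allowed on $a$, each with $d_k\le u_a$. Let $b_i^k$ be $1$ at the origin of $k$, $-1$ at its destination and $0$ elsewhere. With $x_a^k=0$ for $k\notin\mathcal K_a$, the unsplittable multicommodity capacitated network design problem is

$$
\begin{aligned}
(\mathrm C)\quad\min\ &\sum_{a}\sum_{k}c_a^kd_kx_a^k+\sum_af_ay_a\\
\text{s.t. }&\sum_{a\in\delta^+(i)}x_a^k-\sum_{a\in\delta^-(i)}x_a^k=b_i^k&&i\in\mathcal N,\ k\in\mathcal K,&&(1)\\
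&\sum_kd_kx_a^k\le u_ay_a,\quad x_a^k\le y_a,\quad x,y\text{ binary}&&a\in\mathcal A,\ k\in\mathcal K_a.&&(2)
\end{aligned}
$$

A *load* of an arc is a set of commodities that fits on it. The *cardinality* $L$ of the arc is the size of its largest load. Convexifying (2) arc by arc gives the *arc-set closure*, the strongest relaxation that single-arc inequalities can reach.

Anjum et al. (2026) index the variables of each arc by the number of commodities it carries, called the *level*. Their main structural result is that the single-arc hull decomposes by level and projects onto the compact closure (their Theorem 4 and Corollary 6). It does not bound the size of a description, since it uses every valid inequality of every level. The linear relaxation of their formulation (CI) can be almost a factor of two away from the hull already for $L=2$ (Example 1).

This paper determines how large an exact description must be in terms of the cardinality and the number $n$ of commodities allowed on the arc.

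**Contributions.**

1. *Formulation.* We refine each level by variables for the two halves of a load. This describes the hull exactly with $O((2en/L)^{\lceil L/2\rceil}\log n)$ variables and constraints, and gives the closure bound without separation (Theorem 2 and Corollary 3).

2. *Optimality of the exponent.* For every $\varepsilon>0$, large $n$ and $L\le n/(\log n)^{C(\varepsilon)}$, some arc has no exact linear formulation with fewer than $(n/L)^{(1-\varepsilon)\lceil L/2\rceil}$ inequalities (Theorem 4). Thus no other index does substantially better in the worst case, for cardinalities from constant to nearly linear.

3. *Network bounds.* In the same range, the lower bound holds on a two-node network for every linear program that is independent of the costs and always attains the closure bound (Corollary 12).

Section 2 discusses earlier work. Section 3 gives the formulation and states the lower bound. Section 4 proves a rank bound, Section 5 builds the hard arcs, and Section 6 concludes.

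## 2 Literature review

We discuss arc-set polyhedra, the size of knapsack formulations and the origin of our tools. Table 1 compares the closest results.

**Arc-set polyhedra.** Atamtürk and Rajan (2002) and Greening et al. (2026) derive families of valid inequalities for the unsplittable arc set, and Chen et al. (2021) separate over its hull exactly. Decompositions of the hull by a disjunction, including the one by level, go back to Balas (1979).

**Knapsack formulations.** Listing all loads gives a formulation of size $\sum_{\ell\le L}\binom n\ell$. Dynamic programming gives one of pseudo-polynomial size (Martin et al., 1990). Cutting a solution into two halves is the idea of Horowitz and Sahni (1974), and Côté and Iori (2018) apply a related principle to packing formulations. Theorem 2 is an elementary polyhedral version of this idea. Approximate formulations, such as that of Bienstock (2008), are outside our scope.

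**Closest work.** Pokutta and Van Vyve (2013) and Avis and Tiwary (2015) exhibit knapsack polytopes that need $2^{\Omega(\sqrt n)}$ inequalities. The results of Göös et al. (2018) raise this to $2^{\Omega(n/\log n)}$. Pelleriti and Pokutta (2026) obtain $2^{\Omega(n)}$, also for semidefinite formulations. Gajarský et al. (2018) prove lower bounds parameterized by solution size for independent sets. These results leave the constant in the exponent undetermined. To our knowledge, no published lower bound matches the exponent of the two-halves construction.

**Tools.** We use the factorization method of Yannakakis (1991). Squared linear forms serve as slack functions in Fiorini et al. (2015). Kwan et al. (2022) construct polytopes of small dimension whose extension complexity nearly equals their number of vertices. Our rank bound draws on the $L^2$ method for projections of measures (Falconer, 1982; Peres and Schlag, 2000), on the quantitative Sard theorem of Yomdin (1983), and on the parametrization of monotone maps by Minty (1962). The hard arcs use multiplication by evaluation (Toom, 1963; Chudnovsky and Chudnovsky, 1988) and number field codes (Lenstra, 1986; Guruswami, 2003).

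Table 1: Exact descriptions of the single-arc hull.

| Work | Upper bound on size | Worst-case lower bound |
|---|---|---|
| Martin et al. (1990) | $O(nu)$, capacity $u$ | – |
| Anjum et al. (2026) | implicit, by level | – |
| Pelleriti and Pokutta (2026) | – | $2^{\Omega(n)}$, $L$ unrestricted |
| This paper | $O((2en/L)^{\lceil L/2\rceil}\log n)$ | $(n/L)^{(1-\varepsilon)\lceil L/2\rceil}$ for $L\le n/(\log n)^{C(\varepsilon)}$ |

## 3 Mathematical formulations

This section recalls the level decomposition, makes it explicit, and states the matching lower bound.

### 3.1 Level sets and formulation size

Fix an arc with capacity $u$, cardinality $L$ and commodities $1,\dots,n$, where $n\ge2$. Write $d(T)=\sum_{k\in T}d_k$. For $1\le\ell\le L$, let $X_\ell$ be the set of incidence vectors of loads with $\ell$ commodities.

The arc set $S$ of (CI) has variables $y_\ell\in\mathbb R$ and $x_\ell\in\mathbb R^n$ for each level. It consists of the origin and the points that have $y_\ell=1$ and $x_\ell\in X_\ell$ for one $\ell$, with all other variables zero. We write $F$ for the compact arc set defined by (2). Anjum et al. (2026, Theorem 4) show that

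$$
\operatorname{conv}(S)=\Big\{(x,y):\ y\ge0,\ \sum_\ell y_\ell\le1,\ x_\ell\in y_\ell\operatorname{conv}(X_\ell)\text{ for all }\ell\Big\}.\tag3
$$

The *closure* $\mathcal C$ is the set of points that satisfy (1) and, on each arc, have the form $(\sum_\ell x_\ell,\sum_\ell y_\ell)$ for a point of $\operatorname{conv}(S)$. The *closure bound* is the minimum cost over $\mathcal C$.

**Example 1.** Let $u\ge8$ be even and $d=(1,\frac u2-1,\frac u2+1,\frac u2+1)$, so that $L=2$. Take $y_2=1$ and $x_2=(\frac4u,0,1-\frac2u,1-\frac2u)$. This point carries two commodities and a total demand of $u$, and it satisfies the single-arc constraints of the relaxation of (CI). It has $x_2^3+x_2^4=2-4/u$, although no load contains both commodities 3 and 4.

A *linear extended formulation* of a polytope is a polyhedron that maps onto it affinely. Its *size* is its number of inequalities. The *nonnegative rank* of a matrix, possibly with infinitely many rows, is the least number of nonnegative rank-one matrices that sum to it.

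**Lemma 1** (Yannakakis, 1991)**.** *Let $Q$ be a nonempty polyhedron of size $s$. Any matrix whose rows are affine functions nonnegative on $Q$, evaluated at points of $Q$, has nonnegative rank at most $s+1$.*

*Proof.* By Farkas' lemma, each such function agrees on $Q$ with a nonnegative combination of the $s$ slacks and the constant $1$. □

### 3.2 The half-load formulation

**Definition 1.** A *split* of level $\ell$ is a pair $(\mathcal U,\mathcal V)$ of families of commodity sets such that $U\cap V=\emptyset$ and $|U|+|V|=\ell$ for all $U\in\mathcal U$ and $V\in\mathcal V$.

We use the following splits.

- For $\ell=2h-1$ there is one split for each commodity $j$. Here $\mathcal U$ consists of the $h$-sets with largest element $j$, and $\mathcal V$ of the $(h-1)$-subsets of $\{j+1,\dots,n\}$.
- For $\ell=2h$ there is one split for each inner node of a balanced binary tree with leaves $1,\dots,n$. Here $\mathcal U$ consists of the $h$-sets whose largest element lies in the left subtree of the node. The family $\mathcal V$ consists of the $h$-sets whose smallest element lies in its right subtree.

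Every $\ell$-set equals $U\cup V$ for one of these splits, with $U$ its $h$ smallest elements. Each split has its own variables $\lambda_U,\mu_V\ge0$ and the constraints

$$
\sum_{U\in\mathcal U}\lambda_U=\sum_{V\in\mathcal V}\mu_V,\qquad
\sum_{U'\in\mathcal U:\ d(U')\ge d(U)}\lambda_{U'}\ \le\sum_{V\in\mathcal V:\ d(V)\le u-d(U)}\mu_V\quad(U\in\mathcal U).\tag4
$$

The level variables are defined by

$$
y_\ell=\sum\lambda_U,\qquad x_\ell^k=\sum_{U\ni k}\lambda_U+\sum_{V\ni k}\mu_V,\qquad\sum_\ell y_\ell\le1,\tag5
$$

where the sums in the two equations run over all splits of level $\ell$.

**Theorem 2.** *The system (4)–(5), with $\lambda,\mu\ge0$, projects onto $\operatorname{conv}(S)$. Its coefficients are $0$ and $\pm1$. Apart from the level variables and their defining equations, its number of variables and constraints is*

$$
O\Big(\log n\sum_{h\le\lceil L/2\rceil}\binom nh\Big)=O\big((2en/L)^{\lceil L/2\rceil}\log n\big).
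$$

*Proof.* A nonempty load $U\cup V$ is represented by $\lambda_U=\mu_V=1$ in its split. Hence the projection contains $\operatorname{conv}(S)$.

Conversely, take a feasible point and fix a split. Join $U$ to $V$ when $d(U)+d(V)\le u$. The neighborhood of any nonempty subfamily of $\mathcal U$ is that of its lightest member. So (4) implies Hall's condition for supplies $\lambda$ and demands $\mu$. By the supply–demand theorem (Gale, 1957), there are weights $\tau_{UV}\ge0$ on joined pairs with marginals $\lambda$ and $\mu$. Each joined pair gives a load $U\cup V$ of level $\ell$. By (5), $x_\ell$ is a nonnegative combination of points of $X_\ell$ with total weight $y_\ell$. Now apply (3).

Level $2h-1$ has $2\binom nh$ variables. Level $2h$ has at most $2\binom nh\lceil\log_2n\rceil$. Finally, $\sum_{h\le H}\binom nh\le(en/H)^H$ for $1\le H\le n$. □

**Corollary 3.** *Impose (4)–(5) on every arc and (1) on the flows $\sum_\ell x_\ell$. The resulting linear program projects onto $\mathcal C$ and satisfies every inequality valid for the arc sets of* (CI)*.*

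The level variables are retained, so the level-aware cut-set inequalities of Anjum et al. (2026) can be added unchanged. Their random instances have $L\le4$, for which our formulation has size $O(n^2\log n)$ per arc.

### 3.3 A matching lower bound

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le L\le n/(\log_2n)^C$. Then there is an arc with at most $n$ commodities and cardinality $L$ for which every linear extended formulation of $\operatorname{conv}(S)$, $\operatorname{conv}(X_L)$ or $\operatorname{conv}(F)$ has size at least*

$$
(n/L)^{(1-\varepsilon)\lceil L/2\rceil}.
$$

With Theorem 2, this gives the worst-case size $n^{\lceil L/2\rceil+o(1)}$ for fixed $L$. If $L\to\infty$ and $\log(n/L)/\log\log n\to\infty$, it gives $\binom nL^{1/2+o(1)}$.

## 4 The nonnegative rank of squared linear forms

Throughout this section, $P\subset\mathbb R^D$ is a set of $N\ge1$ points with last coordinate $1$. Their pairwise distances are at least $1$ and their norms are at most $R$, where $R\ge2$. The constants $c,C>0$ depend only on $D$ unless stated otherwise, and $B$ is the unit ball.

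**Theorem 5.** *For every positive integer $J$, the matrix $(\langle h,p\rangle^2)_{h\in\mathbb R^D,\,p\in P}$ has nonnegative rank at least*

$$
c(D,J)\,N^{1-3/J}R^{-48J-10}.
$$

A rank-one term must be small in row $h$ if a point of its support is very close to the hyperplane $h^\perp$. To contribute to many points near $h^\perp$, its support must therefore leave a gap around that hyperplane. We show that such gaps are rare.

We use one packing bound. For a linear subspace $W$ of dimension $i$,

$$
\#\{p\in P:\operatorname{dist}(p,W)\le1/4\}\le(5R)^i.\tag6
$$

Indeed, the projections of these points on $W$ are at least $1/2$ apart and have norm at most $R$. In particular, $N\le(5R)^D\le R^{4D}$.

### 4.1 A local estimate

**Lemma 6.** *Let $G\subseteq P$ have $m\ge1$ points, and let $0<\theta\le1$. Put $\alpha_p(h)=\langle h,p\rangle+c_p$ with arbitrary reals $c_p$, and $\gamma(h)=\min_{p\in G}|\alpha_p(h)|$. Let $E$ be the set of $h\in B$ for which at least $\theta m$ points of $G$ satisfy $|\alpha_p(h)|\le\Delta:=R^{-6}/100$. Then*

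$$
\int_E\gamma(h)^2\,dh\le\frac{CR^8}{\theta^3m}.
$$

*Proof.* We have $\gamma\le1$ on $E$, so we may assume $\theta m\ge2$. We also discard the points with $\gamma(h)=0$. Let $H$ be the indicator of $(0,\infty)$, and define

$$
g(h)=\sum_{p\in G}H(\alpha_p(h))\,p.
$$

*Step 1: Smoothing.* Let $v\in L^2(\mathbb R)$ have a Fourier transform that vanishes on $(-2R,2R)$. We claim that, for coefficients $|w_p|\le1$,

$$
\int_B\Big|\sum_{p\in G}w_p\,v(\alpha_p(h))\Big|^2dh\le Cm\|v\|_2^2.\tag7
$$

Fix a Schwartz function $\omega$ with $|\omega|\ge1$ on $B$ whose Fourier transform is supported in the ball of radius $1/2$. The function $\omega(h)v(\alpha_p(h))$ has squared $L^2$ norm at most $C\|v\|_2^2$, because $|p|\ge1$. Its Fourier transform is supported within distance $1/2$ of $\{tp:|t|\ge2R\}$.

These supports are pairwise disjoint. If $|tp-t'p'|\le1$ with $p\ne p'$, the last coordinate gives $|t-t'|\le1$. Then $|t|\le|t|\,|p-p'|\le1+R<2R$. The functions are therefore orthogonal, which proves (7).

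Fix a real Schwartz function $\psi_0$ whose Fourier transform equals $1$ on $[-2,2]$, and put $\psi(t)=R\psi_0(Rt)$. For $\eta>0$, let $\varphi_\eta$ be the uniform probability density on $(-\eta,\eta)$. The functions

$$
H-H*\psi\qquad\text{and}\qquad v_\eta=\varphi_\eta-\varphi_\eta*\psi
$$

satisfy the hypothesis of (7). Their squared norms are at most $C$ and $C/\eta$, respectively. Define

$$
\tilde g(h)=\sum_{p\in G}(H*\psi)(\alpha_p(h))\,p,\qquad\text{with Jacobian}\quad\tilde g'(h)=\sum_{p\in G}\psi(\alpha_p(h))\,pp^\top.
$$

Let $\eta_0=\theta R^{-4}$ and $\eta_i=2^{-i}\eta_0$. For $h\in E$, let $\eta(h)$ be the largest $\eta_i\le\gamma(h)$. Then $\gamma(h)\le2\eta(h)/\eta_0$. Call $h\in E$ *regular* if

$$
|g(h)-\tilde g(h)|\le\theta m\qquad\text{and}\qquad\Big\|\sum_{p\in G}v_{\eta(h)}(\alpha_p(h))\,pp^\top\Big\|\le\theta m.
$$

Apply (7) to each coordinate and use Chebyshev's inequality. The points that are not regular contribute at most

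$$
\frac{CR^2}{\theta^2m}+\sum_{i\ge0}\Big(\frac{2\eta_i}{\eta_0}\Big)^2\frac{CR^4}{\eta_i\theta^2m}\le\frac{CR^8}{\theta^3m}
$$

to the integral. It remains to show that the regular points have volume at most $C/(\theta m)$.

Let $h$ be regular and $\eta=\eta(h)$. Then $\varphi_\eta(\alpha_p(h))=0$ for every $p\in G$. Moreover, $|\psi-\varphi_\eta*\psi|\le C\eta R^2$ everywhere. Hence

$$
\|\tilde g'(h)\|\le\theta m+C\eta_0R^4m\le C\theta m.\tag8
$$

*Step 2: At regular points, $g$ has few approximate values.* Cover $B$ by balls of radius $\beta=R^{-3}$ and total volume at most $C$. Fix one of them, $B'$.

The derivatives of $\tilde g$ of order $k=4D+4$ are bounded by $CR^{2k+1}m$. Let $\pi$ be the Taylor polynomial of $\tilde g$ of degree $k-1$ at the center of $B'$. On $B'$, both $|\tilde g-\pi|$ and $\|\tilde g'-\pi'\|$ are at most $CR^{4-k}m\le C$. By (8), every regular $h\in B'$ satisfies

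$$
|g(h)-\pi(h)|\le C\theta m,\qquad\|\pi'(h)\|\le C\theta m.
$$

We now use the following theorem (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 1). *For a real polynomial of degree less than $k$ on a ball of radius $\beta$ in $\mathbb R^D$, the values at points where the gradient has norm at most $t$ can be covered by $C(D,k)$ intervals of length $t\beta$.*

Apply it to each coordinate of $\pi$. The regular points of $B'$ then fall into at most $C$ classes. In each class, $g$ stays within distance $C\theta m$ of a single vector.

*Step 3: Each class has small volume.* Let $E'$ be a class, $g_0$ its vector, and $j=\lceil\theta m\rceil$. For $h\in E'$, choose a set $I(h)\subseteq G$ of $j$ points with $|\alpha_p(h)|\le\Delta$. Define the zonotope

$$
Z(h)=\Big\{\sum_{p\in G}\tau_pp:\ \tau\in[0,1]^G,\ \ \tau_p=H(\alpha_p(h))\text{ for }p\notin I(h)\Big\}.
$$

It contains $g(h)$, so it lies within distance $CjR$ of $g_0$. Let $z\in Z(h)$ and $\bar z\in Z(\bar h)$ have coefficients $\tau$ and $\bar\tau$. The term $(\tau_p-\bar\tau_p)\alpha_p(h)$ is nonnegative for $p\notin I(h)$ and at least $-\Delta$ for $p\in I(h)$. The same holds with the roles exchanged. Therefore

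$$
\langle h-\bar h,z-\bar z\rangle=\sum_{p\in G}(\tau_p-\bar\tau_p)\big(\alpha_p(h)-\alpha_p(\bar h)\big)\ge-2j\Delta.\tag9
$$

Put $t=\beta/(jR)$ and $Y(h)=h+t(Z(h)-g_0)$. All these sets lie in one ball of radius $C\beta$. Let $\lambda=\beta/(5R^2)$, so that $\lambda^2=4tj\Delta$. If $|h-\bar h|\ge\lambda$, then (9) gives $\langle h-\bar h,y-\bar y\rangle\ge|h-\bar h|^2/2$ for all $y\in Y(h)$ and $\bar y\in Y(\bar h)$. Thus $Y(h)$ and $Y(\bar h)$ are at least $\lambda/2$ apart.

Next we show that each $Y(h)$ is large. Let $i\ge0$ be the largest integer with $(5R)^i\le j/2$. Then $i<D$. Let $W$ be a subspace of dimension at most $i$. By (6), at least $j/2$ points of $I(h)$ are farther than $1/4$ from $W$.

Among these, at least $j/(4D)$ have inner product at least $1/(4\sqrt D)$ with the same signed vector of an orthonormal basis of $W^\perp$. Their sum belongs to $\sum_{p\in I(h)}[0,1]p$ and is at distance at least $cj$ from $W$. Choose $i+1$ such sums in turn, taking for $W$ the span of the earlier ones. Since $Z(h)$ is a translate of $\sum_{p\in I(h)}[0,1]p$, the set $Y(h)$ contains a simplex of dimension $i+1$ and volume at least $c(\beta/R)^{i+1}$.

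The open $\lambda/4$-neighborhood of $Y(h)$ thus has volume at least $c(\beta/R)^{i+1}\lambda^{D-i-1}$. For a maximal $\lambda$-separated subset of $E'$, these neighborhoods are disjoint and lie in a ball of radius $C\beta$. The balls of radius $\lambda$ around the same subset cover $E'$. Hence

$$
\operatorname{vol}(E')\le C\beta^D(\lambda R/\beta)^{i+1}=C\beta^D(5R)^{-i-1}\le C\beta^D/(\theta m).
$$

Summing over the classes and the balls $B'$ completes the proof. □

### 4.2 From the local estimate to the rank

Put $\rho_j=R^{-16j}$. For a nonempty set $P'\subseteq P$, define

$$
\gamma_{P'}(h)=\min_{p\in P'}|\langle h,p\rangle|,\qquad n_{P'}(h,\rho)=\#\{p\in P':|\langle h,p\rangle|\le\rho\}.
$$

**Lemma 7.** *For every such $P'$ and every positive integer $J$,*

$$
\int_B\gamma_{P'}(h)^2\,n_{P'}(h,\rho_J)\,dh\le CJR^8N^{3/J}.
$$

*Proof.* Let $\theta=N^{-1/J}$. If $n_{P'}(h,\rho_J)\ge1$, then some $j\in\{0,\dots,J-1\}$ satisfies

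$$
n_{P'}(h,\rho_{j+1})\ge\theta\,n_{P'}(h,\rho_j).\tag{10}
$$

Fix $j$, and cover $B$ by balls of radius $b=\rho_j/(4R)$ and total volume at most $C$. For a ball with center $h_0$, let $G=\{p\in P':|\langle h_0,p\rangle|\le\rho_j/2\}$. We may assume that $G$ is nonempty, since otherwise the integrand vanishes on the ball.

For $h$ in the ball, $G$ contains all points counted by $n_{P'}(h,\rho_{j+1})$, and $|G|\le n_{P'}(h,\rho_j)$. Substitute $h=h_0+bh'$ and put $\alpha_p(h')=\langle h,p\rangle/b$. Since $\rho_{j+1}/b=4R^{-15}\le\Delta$, condition (10) places $h'$ in the set $E$ of Lemma 6. Also $n_{P'}(h,\rho_J)\le|G|$ and $\gamma_{P'}(h)\le\gamma(h')$.

The points of this ball that satisfy (10) therefore contribute at most $Cb^DR^8\theta^{-3}$. Sum over the balls and over $j$. □

*Proof of Theorem 5.* Suppose $\langle h,p\rangle^2=\sum_{i=1}^sa_i(h)b_i(p)$ with nonnegative factors. Normalize so that $\max_pb_i(p)=1$. Then $a_i\le R^2$ on $B$.

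Fix $i$. The points with $b_i(p)<1/N$ have total contribution $\sum a_i(h)b_i(p)\le R^2$. Partition the other points into at most $1+\log_2N\le CR$ classes $P'$, in each of which $b_i$ varies by a factor of at most two. For $p\in P'$, comparison with the point attaining $\gamma_{P'}(h)$ gives $a_i(h)b_i(p)\le2\gamma_{P'}(h)^2$.

Sum the factorization over the points with $|\langle h,p\rangle|\le\rho_J$, apply these bounds, and integrate over $B$. Lemma 7 yields

$$
\sum_{p\in P}\int_{\{h\in B:\ |\langle h,p\rangle|\le\rho_J\}}\langle h,p\rangle^2\,dh\le s\,CJR^9N^{3/J}.
$$

Each integral on the left is at least $c\rho_J^3/R=cR^{-48J-1}$. □

## 5 Arcs that require large formulations

We now realize the matrix of Theorem 5 as slacks of loads. The points must lie in a fixed dimension, and there must be about $(n/L)^{\lceil L/2\rceil}$ of them.

### 5.1 Selection systems

A *selection system* consists of $L$ disjoint finite groups, an integer vector for each of their elements, and a target vector. A *solution* picks one element from each group so that the vectors sum to the target.

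The system *linearizes* a nonempty finite set $\mathcal Z\subset\mathbb R^r$ if there is a map $z$ from solutions to $\mathbb R^r$ with two properties. Its image contains $\mathcal Z$, and both $z$ and $zz^\top$ are affine functions of the incidence vector of the solution.

**Lemma 8.** *Suppose that a selection system with $L$ groups and at most $n$ elements linearizes $\mathcal Z$. Suppose also that the points of $\mathcal Z$ are at least $1$ apart and satisfy $|(z,1)|\le R$, where $R\ge2$. Then there is an arc with at most $n$ commodities and cardinality $L$ with the following property. For every positive integer $J$, the slacks of its level-$L$ loads in the inequalities valid for all loads form a matrix of nonnegative rank at least*

$$
c(r,J)\,|\mathcal Z|^{1-3/J}R^{-48J-10}.
$$

*Proof.* Append to each vector the unit vector of its group, and append the all-ones vector to the target. The solutions are then exactly the subsets whose vectors $v_a$ sum to the target $v_0$. Choose an integer vector $\omega$ that is not orthogonal to $\sum_{a\in T}v_a-v_0$ for any other subset $T$.

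For a large integer $\Omega$, give element $a$ the demand $\Omega+\langle\omega,v_a\rangle$, and set $u=L\Omega+\langle\omega,v_0\rangle$. Sets with more than $L$ elements exceed $u$, and sets with fewer fall short of it. The loads of total demand exactly $u$ are therefore the solutions, and the cardinality is $L$. Elements with demand above $u$ occur in no solution and are deleted.

For $h\in\mathbb R^{r+1}$, there is an affine function of the incidence vector $\chi$ that equals $\langle h,(z,1)\rangle^2$ on all solutions. Add a large multiple of $u-d^\top\chi$. The result is nonnegative on every load and unchanged on the solutions. Apply Theorem 5 to $P=\mathcal Z\times\{1\}$. □

### 5.2 Bounded cardinality

**Proposition 9.** *Let $k=\lceil L/2\rceil$ and $b=kL^{k-1}$. For all integers $r\ge1$ and $q\ge2$, a selection system with $L$ groups of size $(bq+1)^r$ linearizes $\{0,\dots,q^k-1\}^r$.*

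*Proof.* Each group is a copy of $\{0,\dots,bq\}^r$. Require the $k$-th finite differences of the selected sequence $a_1,\dots,a_L$ to vanish. These are linear equations with integer coefficients. They say that $a_i=a(i)$ for a vector polynomial $a$ of degree less than $k$. Set $z=a(q)$.

Since $2k-2\le L-1$, Lagrange interpolation gives fixed reals $\lambda_i$ with

$$
z=\sum_i\lambda_ia_i,\qquad zz^\top=\sum_i\lambda_ia_ia_i^\top.
$$

Both expressions are linear in the incidence vector. Every polynomial of degree less than $k$ with coefficients in $\{0,\dots,q-1\}^r$ gives a solution. The values of these polynomials at $q$ fill the stated grid. □

### 5.3 Growing cardinality

The factor $b$ in Proposition 9 is too expensive when $L$ is large. We replace polynomial values by residues of algebraic integers. Let $p_1<p_2<\cdots$ be the odd primes. A number field of degree $\kappa$ has *root discriminant* $\mathrm{rd}=|\mathrm{disc}|^{1/\kappa}$.

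**Lemma 10.** *There is an absolute constant $A$ with the following property. For every integer $w\ge2$ we have $p_w\le w^A$. Moreover, for every power of two $\kappa\ge1$, there is a totally real field of degree $\kappa$ in which $p_1,\dots,p_w$ split completely and $4^w\,\mathrm{rd}\le w^{Aw}$.*

*Proof.* We use the criterion of Golod and Shafarevich (1964) with split primes (see Tsfasman and Vlăduţ, 2002, Section 5). *Let $\mathcal S$ be a finite set of prime ideals of a real quadratic field. Suppose that its class group modulo the classes of $\mathcal S$ has $2$-rank at least $2+2\sqrt{|\mathcal S|+3}$. Then the field has an infinite Galois pro-$2$ extension, unramified at all finite and infinite places, in which $\mathcal S$ splits completely.*

Divide the primes above $p_w$ into consecutive blocks of $w+1$. In each block, the vectors of Legendre symbols modulo $p_1,\dots,p_w$ are dependent over $\mathbb F_2$. So some nonempty subproduct is a square modulo every $p_i$.

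Multiply such subproducts from successive blocks until at least $8w$ primes are used. The result $b$ has at most $9w$ prime factors. Each is among the first $O(w^2)$ primes, so $b\le w^{O(w)}$. Each $p_i$ splits in $\mathbb Q(\sqrt b)$.

By genus theory, the class group of this field has $2$-rank at least $8w-2$. Removing the $2w$ prime ideals above $p_1,\dots,p_w$ leaves $2$-rank at least $6w-2\ge2+2\sqrt{2w+3}$. The criterion applies.

An infinite pro-$2$ group has open subgroups of every index $2^j$. The corresponding fields are totally real and have the root discriminant of $\mathbb Q(\sqrt b)$. For $\kappa=1$, take $\mathbb Q$. □

**Proposition 11.** *Let $w\ge2$, $r\ge1$, $s\ge1$ and $q\ge2$ be integers, and put $\Gamma=w^{Aw}$. Let $\kappa$ be a power of two. Suppose that $w\kappa\le L\le2^w$ and $q^{w-2s}\ge\Gamma^5$. Then a selection system with $L$ groups of size at most $q^r$ linearizes a set $\mathcal Z\subset\mathbb R^r$ whose points are at least $1$ apart and satisfy*

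$$
|\mathcal Z|\ge\big(q^s/\Gamma^{3r+4}\big)^{\kappa r},\qquad|(z,1)|\le(2rq^s)^\kappa\quad(z\in\mathcal Z).
$$

*Proof.* Let $\mathcal O$ be the ring of integers of the field in Lemma 10. Write $\|\alpha\|$ for the largest absolute value of a conjugate of $\alpha$. For vectors and matrices, take the maximum over the entries. We use three facts.

- (a) The conjugates of a nonzero $\alpha\in\mathcal O$ have product at least $1$ in absolute value. Hence $\|\alpha\|\ge1$, and at most $(2t+1)^\kappa$ elements have $\|\alpha\|\le t$.
- (b) At least $(t/\Gamma)^\kappa$ elements have $\|\alpha\|\le t$. Indeed, the lattice $\mathcal O\subset\mathbb R^\kappa$ has covolume $\mathrm{rd}^{\kappa/2}$. Some translate of a cube of side $t$ thus contains that many lattice points, and we subtract one of them from all.
- (c) Every class modulo a positive integer $Q$ contains an element with $\|\alpha\|\le Q\Gamma/L$. Indeed, the dual lattice is the inverse different, whose nonzero elements have Euclidean length at least $\sqrt\kappa/\mathrm{rd}$. The covering radius of a lattice times the minimum length in its dual is at most $\kappa/2$ (Banaszczyk, 1993). The covering radius of $\mathcal O$ is therefore at most $\sqrt\kappa\,\mathrm{rd}\le\Gamma/L$.

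*Groups.* The hypothesis gives $q\ge p_w$. Let $q_i$ be the largest power of $p_i$ not exceeding $q$. Then $q^j/\Gamma\le q_1\cdots q_j\le q^j$ for $j\le w$. Put

$$
Q_1=q_1\cdots q_s,\qquad Q_2=q_1\cdots q_{2s},\qquad Q_3=q_1\cdots q_w.
$$

Each ideal $q_i\mathcal O$ is a product of $\kappa$ pairwise coprime prime-power ideals of norm $q_i$. For each of these $w\kappa$ ideals $\mathfrak q$, take the group $(\mathcal O/\mathfrak q)^r$. Add singleton groups to reach $L$ groups. A selection is a family $a=(a_{\mathfrak q})$.

Every $\zeta\in\mathcal O^r$ determines a selection through its residues. Call $\zeta$ *small* if $\|\zeta\|\le q^s$. By (b), there are at least $(q^s/\Gamma)^{\kappa r}$ small vectors.

*Lifting the residues.* Let $Q\in\{Q_1,Q_2\}$, let $\mathfrak q$ be one of its factors, and let $x\in\mathcal O/\mathfrak q$. Fix $[x]_Q\in\mathcal O$ that is congruent to $x$ modulo $\mathfrak q$ and to $0$ modulo the other factors of $Q$. By (c), we may take $\|[x]_Q\|\le Q\Gamma/L$. Applying this entrywise, define

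$$
U(a)=\sum_{\mathfrak q\mid Q_1}[a_{\mathfrak q}]_{Q_1},\qquad V(a)=\sum_{\mathfrak q\mid Q_2}[a_{\mathfrak q}a_{\mathfrak q}^\top]_{Q_2}.
$$

If $a$ comes from a small $\zeta$, the carries

$$
m=(U(a)-\zeta)/Q_1,\qquad M=(V(a)-\zeta\zeta^\top)/Q_2
$$

have entries in $\mathcal O$ and satisfy $\|m\|,\|M\|\le2\Gamma$. By (a), the pair $(m,M)$ takes at most $(4\Gamma+1)^{\kappa(r+r^2)}$ values. Fix the most frequent value, and keep only the small vectors that have it. For an arbitrary selection $a$, put

$$
\hat\zeta(a)=U(a)-Q_1m,\qquad\hat Y(a)=V(a)-Q_2M.
$$

These are affine in the incidence vector, with $\|\hat\zeta(a)\|\le3\Gamma q^s$ and $\|\hat Y(a)\|\le3\Gamma q^{2s}$. On a kept vector $\zeta$ they equal $\zeta$ and $\zeta\zeta^\top$.

*Equations.* We want every solution to satisfy

$$
\hat\zeta(a)\equiv a_{\mathfrak q},\qquad\hat Y(a)\equiv a_{\mathfrak q}a_{\mathfrak q}^\top\pmod{\mathfrak q}\qquad\text{for all }\mathfrak q\mid Q_3.\tag{11}
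$$

By the Chinese remainder theorem, (11) is a single equation in the additive group

$$
(\mathcal O/Q_3\mathcal O)^{r+r^2}\cong(\mathbb Z/Q_3\mathbb Z)^{\kappa(r+r^2)}.
$$

It says that a sum of terms, each depending on one $a_{\mathfrak q}$, equals a constant. Represent each term by an integer vector with entries in $[0,Q_3)$. These are the vectors of our system, and the singletons get the zero vector.

The kept small vectors satisfy (11). Their integer sums are therefore congruent modulo $Q_3$ and have entries in $[0,LQ_3)$, so they take at most $L^{\kappa(r+r^2)}$ values. Take the most frequent value as the target. Then every solution satisfies (11). Since $(4\Gamma+1)L\le\Gamma^3$, at least $(q^s/\Gamma^{3r+4})^{\kappa r}$ kept vectors give solutions.

*Products are exact.* For every solution, (11) shows that $\hat Y-\hat\zeta\hat\zeta^\top$ has entries in $Q_3\mathcal O$. On the other hand,

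$$
\|\hat Y-\hat\zeta\hat\zeta^\top\|\le12\Gamma^2q^{2s}<q^w/\Gamma\le Q_3.
$$

By (a), $\hat Y=\hat\zeta\hat\zeta^\top$.

Fix a real embedding $\sigma$ and put $z=(2q^s)^{\kappa-1}\sigma(\hat\zeta)$. Both $z$ and $zz^\top$ are affine in the incidence vector on all solutions. Let $\mathcal Z$ consist of the values of $z$ on the kept vectors that give solutions.

Two such vectors differ in some entry by a nonzero $\alpha$ with $\|\alpha\|\le2q^s$. By (a), $|\sigma(\alpha)|\ge(2q^s)^{1-\kappa}$, so their images are at least $1$ apart. The norm bound follows from $\|\zeta\|\le q^s$. □

### 5.4 Proof of Theorem 4

Put

$$
\delta=\varepsilon/10,\qquad J=\lceil3/\delta\rceil,\qquad r=\lceil2(48J+10)/\delta\rceil.
$$

The rank bound of Lemma 8 is then at least

$$
c(\varepsilon)\,|\mathcal Z|^{1-\delta}R^{-\delta r/2}.\tag{12}
$$

Let $L_0=2^{\lceil2/\delta\rceil}$.

*The case $L<L_0$.* Apply Proposition 9 with the largest $q$ for which $L(bq+1)^r\le n$. Then $q=\Theta(n^{1/r})$ and $|\mathcal Z|=q^{kr}$, and we may take $R=rq^k$. The bound (12) is $\Omega(n^{(1-2\delta)\lceil L/2\rceil})$, with constants depending only on $\varepsilon$.

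*The case $L\ge L_0$.* Let $w_0=\lceil\log_2L\rceil$, and let $\kappa$ be the largest power of two with $\kappa w_0\le L$. Put

$$
w=\lfloor L/\kappa\rfloor,\qquad s=\lfloor(1-\delta)w/2\rfloor,\qquad q=\lfloor(n/L)^{1/r}\rfloor.
$$

Then $2/\delta\le w_0\le w<2w_0$. It follows that

$$
w\kappa\le L\le2^w,\qquad w\kappa\ge(1-\delta)(L+1),\qquad(1-2\delta)w/2\le s\le(1-\delta)w/2.
$$

We have $w\le4\log_2n$ and $q\ge\frac12(\log_2n)^{C/r}$. Choosing $C$ and $n_0$ large in terms of $\varepsilon$ therefore ensures

$$
\Gamma^{3r+4}\le q^{\delta w},\qquad q\ge2r,\qquad q^r\ge(n/L)^{1-\delta}.
$$

Proposition 11 applies and gives a system with at most $Lq^r\le n$ elements. Its set satisfies $|\mathcal Z|\ge q^{(1-4\delta)w\kappa r/2}$, and we may take $R=q^{w\kappa}$. The bound (12) is at least

$$
c(\varepsilon)\,q^{(1-6\delta)w\kappa r/2}\ge c(\varepsilon)\,(n/L)^{(1-8\delta)\lceil L/2\rceil}.
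$$

In both cases, for large $n_0$ the slack matrix of Lemma 8 has nonnegative rank at least $1+(n/L)^{(1-\varepsilon)\lceil L/2\rceil}$. Its rows are affine functions that are nonnegative on $\operatorname{conv}(X_L)$ and $\operatorname{conv}(F)$. Evaluated at $\sum_\ell x_\ell$, they are also nonnegative on $\operatorname{conv}(S)$. Its columns are points of all three polytopes. Lemma 1 completes the proof. □

### 5.5 Consequence for network bounds

A *cost-independent relaxation* of an instance is a polyhedron, possibly with additional variables, that is chosen without knowledge of the costs. Its projection must contain every solution of (C) that opens no empty arc. Corollary 3 provides one whose optimum always equals the closure bound.

**Corollary 12.** *Let $\varepsilon$, $n$ and $L$ be as in Theorem 4. There is a two-node instance with at most $n$ commodities and all arc cardinalities at most $L$ that has the following property. Every cost-independent relaxation whose optimum is at least the closure bound for all nonnegative costs has size at least $(n/L)^{(1-\varepsilon)\lceil L/2\rceil}$.*

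*Proof.* Join the two nodes by the arc constructed in Section 5.4, which has $n'\le n$ commodities. Add a parallel arc for each commodity, allowed only to that commodity.

Let $\pi^\top\chi\le\pi_0$ be valid for all loads of the shared arc, and put $M=\max_k|\pi_k|$. Set all fixed costs to zero. Let commodity $k$ pay $M-\pi_k$ in total on the shared arc and $M$ on its own arc.

The closure bound is at least $n'M-\pi_0$. So the cost minus $n'M-\pi_0$ is nonnegative on the relaxation. Consider the solution that puts a load $\chi$ on the shared arc and every other commodity on its own arc. There this function equals $\pi_0-\pi^\top\chi$. Apply Lemma 1 and the rank bound of Section 5.4. □

## 6 Conclusions and future research

The decomposition of the arc-set hull by cardinality becomes explicit once each level is indexed by half-loads. For $L\le n/(\log n)^{C(\varepsilon)}$ and large $n$, the resulting exponent $\lceil L/2\rceil$ cannot be lowered by a factor $1-\varepsilon$ in any exact linear formulation.

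The lower bound is a worst-case statement, and its instances have very large demands. It does not cover semidefinite or approximate formulations. We have not tested the half-load formulation computationally.

Three questions remain. The first is whether the exponent $1/2$ persists when $n/L$ is a small power of $\log n$ or a constant. Our construction stops there because the carries in Proposition 11 cost a power of $L$ per coordinate. The second is whether the factor $\log n$ at even levels can be removed. The third is how the half-load formulation compares in practice with per-level separation when $L$ is small.
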